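# One Bell Record Is Nearly Optimal for Sensing Every Property of a Classical Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell measurements on two-mode squeezed light produce a classical record from which many properties of a field can be estimated afterwards. We ask how much this general-purpose record loses against the best quantum sensor built for one property. Suppose that some protocol, with arbitrary non-Gaussian probes, control and quantum memory, learns a bounded property of an unknown $n$-mode signal from $N$ channel uses at mean energy $E$. We prove that $O(N)$ Bell shots of mean energy $O(nE\log^2N)$ learn it to the same accuracy, up to a constant factor. The squeezing is drawn from a fixed geometric ladder that depends on neither the signal nor the property. Against protocols that prepare a fresh probe for each use, the result holds under any convex promise on the signal, and the factor $n\log^2N$ is sharp. We also determine the quantum limit for the hardest Lipschitz property of a bounded single-mode signal. It is $\Theta\big((1+\log N/\sqrt E)/\sqrt N\big)$, and a ladder attains it with no energy overhead.

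## I. Introduction

A precision experiment usually fixes its readout before anyone knows which questions will be asked of the data. Cotler, Danielson and Kannan [1] formalized this situation for classical fields as Quantum Signal Learning (QSL). Their algorithm, Bell QSL, records a noisy copy of each displacement that the field induces. They showed that this record can outperform homodyne and heterodyne readout by large factors.

Against specialized sensors the record looks much weaker. Photon counting beats quadrature readout for faint stochastic signals [3–5]. One control qubit learns a high Fourier coefficient exponentially faster than Gaussian probes of the same energy [6]. Polloreno and Smith [7] found that this last gap closes if the Gaussian sensor concentrates its photons in a few shots. Their schedule, however, is tuned to one frequency announced in advance. These results leave open whether different properties need different apparatus.

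We show that one apparatus suffices. We run Bell QSL with squeezing levels spaced by 3 dB, and use each level half as often as the one below it. The resulting record competes simultaneously with the best quantum protocol for each property. The price is a constant factor in shots and accuracy, and a factor $O(n\log^2N)$ in mean energy. We assume no smoothness of the signal distribution or of the property.

## II. Quantum Signal Learning on an Energy Budget

A signal is a probability law $P$ on $\mathbb C^n\simeq\mathbb R^{2n}$. Each use of the sensor applies the channel

$$\mathcal E_P(\rho)=\int D(\alpha)\rho D(\alpha)^\dagger\,dP(\alpha).$$

A property is a functional $\Psi(P)=\int\psi\,dP$ with a real kernel $\psi$. A protocol *learns $\Psi$ to accuracy $\epsilon$ on a class $\mathcal P$* if its error is at most $\epsilon$ with probability at least $2/3$, for every $P\in\mathcal P$. Energy is measured by $\hat H=\frac12\sum_j(\hat x_j^2+\hat p_j^2)$ on the sensing modes, so it includes the vacuum contribution $n/2$.

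**Definition 1 (Energy-constrained protocol).** An $(N,E)$-protocol uses $\mathcal E_P$ a total of $N$ times, with arbitrary ancillas, intermediate operations and final measurement. For every $P\in\mathcal P$, the mean energies entering the $N$ uses sum to at most $NE$. The protocol has *fresh probes* if each probe and its idler are prepared from the classical transcript alone, in a product with the retained memory. Their outputs may still be stored and measured collectively.

A Bell shot with squeezing $r\ge0$ on every mode returns [1, 2]

$$\zeta=\alpha+\sqrt t\,Z,\qquad t=\tfrac12e^{-2r},\qquad Z\sim\mathcal N(0,I_{2n}).\tag{1}$$

Its energy $\frac n2\cosh2r$ lies between $n/(8t)$ and $n/(4t)$.

### The Ladder Algorithm

**Algorithm 1 (Ladder Bell QSL).** Fix an integer $J\ge2$ and $E\ge1/2$. On each shot:

1. Draw a rung $k\in\{0,\dots,J\}$ with probability $q_k\propto2^{-k}$.
2. Take a Bell shot with $e^{2r}=2^kJE$.
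3. Store $(k,\zeta)$.

Since $q_k\le2^{-k}$, the mean energy per shot is at most $nJ(J+1)E/2$. We will take $J=\log_2N+O(1)$.

## III. Optimality of the Bell Record

### A. Every Property at Once

**Theorem 1 (Universality, informal).** *If any $(N,E)$-protocol learns a bounded property of an unrestricted signal to accuracy $\epsilon$, then $O(N)$ ladder shots of mean energy $O(nE\log^2N)$ learn it to accuracy $6\epsilon$. If the competing protocol has fresh probes, the same holds for every property on every convex class of signals.*

The ladder depends only on $N$ and $E$. Suppose that $M$ properties are each learned by their own $(N,E)$-protocol, possibly to very different accuracies. Then one record of $O(N\log(2M))$ shots answers all of them, and they may be chosen after the experiment.

The proof compares one arbitrary probe with one ladder shot. The mean of any observable is a quadratic form in the displaced probe vector. We replace this form by its tangent at the posterior mean of the vector, and update the tangent as the resolution improves. Each update can be estimated on one rung. The updates come from a martingale, which lets us control their total size by the second moment of the original observable.

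### B. The Cost of Gaussian Readout

**Theorem 2 (Sharpness, informal).** *There are two signals that a fresh-probe $(N,E)$-protocol distinguishes, but for which Bell QSL needs total energy $\Omega(nNE\log^2N)$. This holds for any number of shots and any adaptive squeezing schedule.*

One signal is silence. The other consists of rare glitches whose amplitudes span $\Theta(\log N)$ octaves. A photon counter responds to all the octaves at once, whereas a Bell shot is efficient for only one. That costs one logarithm. The second is the cost of lifting a rare glitch above the Gaussian tail of the readout. The factor $n$ arises because Bell QSL squeezes every mode.

### C. Optimal Transport and Lipschitz Properties

The optimal-transport method of [1] finds a Lipschitz property that a given restricted experiment estimates poorly. We determine what remains of this obstruction when energy is the only restriction.

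**Theorem 3 (Quantum limit for Lipschitz properties, informal).** *For single-mode signals in the unit disc and $E\ge1$, the best accuracy of an $(N,E)$-protocol on the hardest 1-Lipschitz property is*

$$\Theta\!\left(\frac1{\sqrt N}\Big(1+\frac{\log N}{\sqrt E}\Big)\right).$$

*One ladder attains this for all such properties.*

Thus no sensor of fixed energy learns every Lipschitz property at the rate $N^{-1/2}$. Energy $\Theta(\log^2N)$ per shot is necessary and sufficient to restore that rate.

## IV. Discussion

In the settings of Theorem 1, non-Gaussian probes and measurements save at most a factor $O(n\log^2N)$ in total energy over a nonadaptive Gaussian experiment. Larger separations there must come from an additional constraint.

Two such constraints matter in practice. The top rung has $e^{2r}=\Theta(NE\log N)$, although it is used only $O(1)$ times, so a cap on peak squeezing can restore exponential gaps [6, 7]. Our model is also lossless.

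We have not optimized constants, and the general estimator of Theorem 1 need not be computationally efficient. Theorem 2 proves sharpness for promised signal classes. We do not know whether $\log^2N$ can be reduced when there is no promise.

## Appendix A: Related Work

**Gaussian and non-Gaussian sensing.** The closest work is by Polloreno and Smith [7], whose energy accounting we follow apart from the vacuum term. The idea of answering a non-Gaussian sensor with occasional strong squeezing is theirs. They obtain exact constants for one prescribed Fourier component. Theorem 1 covers all properties with one schedule. Theorem 2 shows that the constant-factor agreement found for a Fourier component does not hold for Bell QSL on general tasks. Refs. [3–5] find optimal sensors for particular parametric families.

**Channel simulation.** A Bell outcome can be fed forward as a displacement, as in teleportation [8]. This simulates $\mathcal E_P$ up to Gaussian noise. Leaving an arbitrary $N$-use protocol undisturbed in this way requires $e^{2r}\gtrsim NE$ on every shot, an overhead linear in $N$. Theorem 1 reduces that dependence to $\log^2N$.

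**Statistical methods.** The ladder is a form of multilevel Monte Carlo [9] with a random level [10]. The posterior martingale under Gaussian observations is the one used in stochastic localization [13]. The passage from two-point bounds to linear functionals follows Donoho and Liu [11] and Le Cam and Birgé [12]. The tail effect in Theorem 2 is familiar from sparse mixture detection [14].

**Bounds on adaptive protocols.** We use the minimax form of the Bures distance between channels [15]. We also use the freedom to rotate the environment so that successive uses do not add coherently [7, 16]. The overlap accounting in Lemma 2 follows the pattern used in [7].

## Appendix B: Preliminaries

The letters $C,c$ denote positive universal constants. Write $P_t$ for the law of (1), and let

$$d_H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu},\qquad \Delta(\mu,\nu)=\frac12\int\frac{(d\mu-d\nu)^2}{d\mu+d\nu}.$$

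Then $d_H$ is a metric, $d_H^2$ is jointly convex, and $d_H^2\le\Delta\le2d_H^2$. Also $d_H^2\le\min(\mathrm{TV},\chi^2)$.

For Algorithm 1, put $t_k=2^{-k}/(JE)$. Rung $k$ has noise variance $t_k/2$. The squared Hellinger distance of one ladder shot is therefore

$$d_{\rm lad}^2(P,Q)=\sum_{k=0}^Jq_k\,d_H^2(P_{t_k/2},Q_{t_k/2}).$$

The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is multiplicative on products, additive over classical blocks, and nondecreasing under channels. If a test identifies each of two states with probability at least $2/3$, then $F\le\sqrt{8/9}\le1-1/18$.

**Fact 1 (Fuchs–Caves [17], Uhlmann [18]).** $1-F(\rho,\sigma)$ is the supremum of $d_H^2$ between outcome laws over finite POVMs. For any purifications $\phi,\phi'$, one has $F=\max_W\operatorname{Re}\langle\phi|W|\phi'\rangle$ over contractions $W$ on the purifying system. Some purifications satisfy $\langle\phi|\phi'\rangle=F$.

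The first statement extends to infinite dimensions by finite-rank compression and trace-norm continuity of $F$.

**Fact 2 (Le Cam, Birgé [12]).** Let two convex sets of laws with a common dominating measure satisfy $d_H^2\ge\gamma$ for every pair taken from the two sets. Then a test on $L$ independent samples separates the sets with both worst-case errors at most $e^{-L\gamma}$.

**Fact 3 (Kneser [19]).** Let $\mathcal T$ be compact and convex, and let $\mathcal S$ be convex. If a real function $\Phi$ on $\mathcal T\times\mathcal S$ is affine in each argument and continuous in the first, then $\max_{\mathcal T}\inf_{\mathcal S}\Phi=\inf_{\mathcal S}\max_{\mathcal T}\Phi$.

## Appendix C: One Probe Against the Ladder

**Proposition 1 (Single-use comparison).** *There is a universal $C_0\ge1$ with the following property. For any laws $P,Q$, any $J\ge2$ and any $E\ge1/2$, put*

$$\eta=C_0\big(d_{\rm lad}^2(P,Q)+2^{-J}\big).\tag{2}$$

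*Every state $\rho$ of the sensing modes and an ancilla, with energy $E'<\infty$, satisfies*

$$1-F\big((\mathcal E_P\otimes\mathrm{id})\rho,(\mathcal E_Q\otimes\mathrm{id})\rho\big)\le\eta\,(1+E'/E).$$

*Proof.* **Step 1: commuting generators.** Purify $\rho$ and append $n$ vacuum modes, obtaining a unit vector $v$. Let the signal act as $D(\alpha)\otimes D(\bar\alpha)$, with the second factor on the new modes. Discarding the added systems recovers the original outputs, so it suffices to treat this enlarged model.

In real coordinates the displaced probe is $v_x=e^{ix\cdot K}v$. The components of $K$ are $-\sqrt2(\hat p_j+\hat p_j')$ and $\sqrt2(\hat x_j-\hat x_j')$, and they commute. Moreover

$$\kappa:=\big\||K|v\big\|^2=4E'+2n\le8E'.$$

We have $\|v_{x+z}-v_x\|^2\le\|(z\cdot K)v\|^2$, and the right side is a positive quadratic form in $z$ with trace $\kappa$. Diagonalizing it and applying Minkowski's inequality gives, for integers $p\ge1$,

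$$\mathbb E\|v_{x+\sqrt tZ}-v_x\|^2\le\kappa t,\qquad\big(\mathbb E\|v_{x+\sqrt tZ}-v_x\|^{2p}\big)^{1/2p}\le\sqrt{2p\kappa t}.\tag{3}$$

Put $S_k=e^{-t_k|K|^2/2}$. Since $(1-e^{-s})^2\le s$ for $s\ge0$,

$$\mathbb E\,v_{x+\sqrt{t_k}Z}=S_kv_x,\qquad S_{k-1}=S_k^2,\qquad\|(1-S_k)v_x\|^2\le\kappa t_k/2.\tag{4}$$

**Step 2: a bounded observable.** Fix a finite POVM $\{\Pi_y\}$ with outcome laws $\mu,\nu$ under $P,Q$. Let $b=\Delta(\mu,\nu)$. By Fact 1 it suffices to show $b\le\eta(1+E'/E)$, so we may assume $b\ge2^{-J}$. With the convention $0/0=0$, define

$$O=\sum_y\frac{\mu_y-\nu_y}{\mu_y+\nu_y}\Pi_y,\qquad f(x)=\langle v_x|O|v_x\rangle,\qquad h=\frac{dP-dQ}{dP+dQ}.$$

Then $\|O\|\le1$ and $|h|\le1$. Let $X\sim(P+Q)/2$. Using $(\sum_yo_y\Pi_y)^2\le\sum_yo_y^2\Pi_y$, we obtain

$$\mathbb E[h(X)f(X)]=b,\qquad\mathbb E\|Ov_X\|^2\le b.\tag{5}$$

**Step 3: tangents along a martingale.** Let $B$ be a standard Brownian motion in $\mathbb R^{2n}$, independent of $X$. Set

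$$Y_k=X+B(t_k),\qquad m_k=\mathbb E[v_X\mid Y_k],\qquad u_k=Om_k,\qquad a_k=u_k-u_{k-1}.$$

The coarser observations $Y_0,\dots,Y_{k-1}$ arise from $Y_k$ by adding independent noise. Hence $m_k$ and $u_k$ are martingales in $k$. Orthogonality of increments and (5) give

$$\mathbb E\|u_k\|^2\le b,\qquad\sum_{k=1}^J\mathbb E\|a_k\|^2\le b,\qquad\mathbb E\|Ov_X-u_J\|^2\le b.\tag{6}$$

Define the smoothed tangent

$$f_k=2\operatorname{Re}\langle u_k|S_kv_X\rangle-\langle u_k|m_k\rangle.$$

At the finest level,

$$f(X)-f_J=\langle v_X-m_J|O|v_X-m_J\rangle+2\operatorname{Re}\langle u_J|(1-S_J)v_X\rangle.$$

The conditional mean minimizes squared error, so $\mathbb E\|v_X-m_J\|^2\le\mathbb E\|v_X-v_{Y_J}\|^2\le\kappa t_J$. By (4), (6) and Cauchy–Schwarz,

$$\mathbb E|f(X)-f_J|\le3\sqrt{b\kappa t_J}.\tag{7}$$

Next let $Y_k'=X+\sqrt{t_k}Z'$, with $Z'$ standard normal and independent of $(X,B)$. Define

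$$g_0=\operatorname{Re}\langle u_0|2v_{Y_0'}-m_0\rangle,$$

$$g_k=\operatorname{Re}\langle a_k|2v_{Y_k'}-m_k-m_{k-1}\rangle+2\operatorname{Re}\langle u_{k-1}|(1-S_k)v_{Y_k'}\rangle\qquad(k\ge1).$$

Because $O$ is self-adjoint, $\langle u_k|m_k\rangle-\langle u_{k-1}|m_{k-1}\rangle=\operatorname{Re}\langle a_k|m_k+m_{k-1}\rangle$. Together with (4), this shows

$$\mathbb E[g_0\mid X,B]=f_0,\qquad\mathbb E[g_k\mid X,B]=f_k-f_{k-1}.\tag{8}$$

The average $\bar Y_k=(Y_k+Y_k')/2$ has noise variance $t_k/2$, which is that of rung $k$. The variable $g_k$ is a function of $\bar Y_k$, of $Y_k-Y_k'$ and, for $k\ge1$, of $Y_{k-1}-Y_k$. These two differences are jointly independent of $(X,\bar Y_k)$. By Bayes' rule, $\mathbb E[h(X)\mid\bar Y_k]$ has second moment $\Delta_k:=\Delta(P_{t_k/2},Q_{t_k/2})$. Therefore

$$|\mathbb E[h(X)g_k]|\le\sqrt{\Delta_k\,\mathbb Eg_k^2}.\tag{9}$$

**Step 4: second moments.** By (6), $\mathbb Eg_0^2\le9b$. For $k\ge1$, let $\xi_k=\|2v_{Y_k'}-m_k-m_{k-1}\|$. Write

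$$v_X-m_k=(v_X-v_{Y_k})-\mathbb E[v_X-v_{Y_k}\mid Y_k].$$

By (3), this vector has $L^{2p}$ norm at most $2\sqrt{2p\kappa t_k}$. It follows that

$$\|\xi_k\|_{L^{2p}}\le(2+2+2\sqrt2)\sqrt{2p\kappa t_k}\le10\sqrt{p\kappa t_k}.$$

Now apply Hölder's inequality, the bound $\|a_k\|\le2$, concavity and (6):

$$\sum_{k=1}^J\frac{\mathbb E[\|a_k\|^2\xi_k^2]}{t_k}\le100p\kappa\,4^{1/p}\sum_{k=1}^J\big(\mathbb E\|a_k\|^2\big)^{1-1/p}\le100p\kappa b\,(4J/b)^{1/p}.$$

Take $p=2J$. Since $b\ge2^{-J}$ and $J\ge2$, the last factor is at most $3$. The second term of $g_k$ has second moment at most $2b\kappa t_k$, by (4) and (6). Hence

$$\sum_{k=1}^J\mathbb Eg_k^2/t_k\le CJ\kappa b.\tag{10}$$

**Step 5: conclusion.** Combining (5) and (7)–(10), with Cauchy–Schwarz over $k$,

$$b\le3\sqrt{b\Delta_0}+\Big(CJ\kappa b\sum_{k=1}^Jt_k\Delta_k\Big)^{1/2}+3\sqrt{b\kappa t_J}.$$

Divide by $\sqrt b$ and square. Finally use $J\kappa t_k\le8(E'/E)2^{-k}$ and $\sum_{k=0}^J2^{-k}\Delta_k\le4d_{\rm lad}^2(P,Q)$. ∎

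## Appendix D: From One Probe to Every Protocol

In this appendix $\eta$ is given by (2), and $F_{\rm fin}$ is the fidelity between a protocol's final states under two signals.

### D.1 Fresh probes

**Lemma 1.** *A fresh-probe $(N,E)$-protocol run on $P$ and $Q$ has $1-F_{\rm fin}\le2N\eta$.*

*Proof.* Before a given use, let the transcript $\tau$ have probabilities $p_\tau,p'_\tau$ under the two signals. Let $F_\tau$ be the fidelity of the corresponding unnormalized memory states. The total fidelity is $\sum_\tau F_\tau$, read as an integral for continuous transcripts. Also $F_\tau\le\sqrt{p_\tau p'_\tau}\le(p_\tau+p'_\tau)/2$.

Let $E_\tau$ be the energy of the next probe. By multiplicativity and Proposition 1, this use lowers the fidelity by at most

$$\eta\sum_\tau\tfrac12(p_\tau+p'_\tau)(1+E_\tau/E).$$

The other operations cannot lower it. Sum over the $N$ uses. ∎

### D.2 Arbitrary protocols

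A general protocol can accumulate a phase coherently over many uses. We cancel that phase by mixing both signals with the same broad background. Let $G_s=\mathcal N(0,sI_{2n})$.

**Lemma 2.** *Any $(N,E)$-protocol run on $P'=(P+G_s)/2$ and $Q'=(Q+G_s)/2$ has*

$$1-F_{\rm fin}\le2N\eta+N\sqrt{NE/s}.$$

*Here $\eta$ is computed from $P$ and $Q$.*

*Proof.* Let $V_P,V_Q$ be Stinespring isometries with a common environment. The operators $T=V_P^\dagger WV_Q$, with $W$ a contraction on the environment, form a convex weak-$*$ compact set. By Fact 1 and Proposition 1, every finite-energy state $\rho$ satisfies

$$\max_T\operatorname{Re}\operatorname{tr}(\rho T)\ge1-\eta\big(1+\operatorname{tr}(\rho\hat H)/E\big).$$

Fact 3 gives one $T=V_P^\dagger WV_Q$ that works for all such $\rho$. Writing $\operatorname{Re}T=(T+T^\dagger)/2$, we have, as quadratic forms,

$$0\le1-\operatorname{Re}T\le\eta(1+\hat H/E).\tag{11}$$

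We next approximate $T^\dagger$ by acting on the environment of the background. Dilate $\mathcal E_{G_s}$ by $(V_G\phi)(x)=\sqrt{G_s(x)}D(x)\phi$. Write $D(x)D(z)=\omega(x,z)D(x+z)$. On the environment $L^2(\mathbb R^{2n})$, define

$$(\pi(z)\varphi)(x)=\omega(x,z)\varphi(x+z).$$

These unitaries are strongly continuous and obey the same Weyl relations as $D(z)$. By the Stone–von Neumann theorem, $D(z)\mapsto\pi(z)$ extends to a normal $*$-representation $A\mapsto\pi[A]$ of all bounded operators. Direct integration gives

$$V_G^\dagger\pi(z)V_G=e^{-|z|^2/8s}D(z).$$

It follows that

$$\widetilde A:=V_G^\dagger\pi[A]V_G=\mathbb E_w\,D(w)^\dagger AD(w),\qquad w\sim G_{1/(16s)},$$

since both sides are normal in $A$ and agree on Weyl operators.

A unit vector $\phi$ of energy at most $NE$ has $\mathbb E\|(D(w)-1)\phi\|^2\le NE/(4s)$. For two such vectors and any contraction $A$, we obtain

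$$|\langle\phi|\widetilde A-A|\phi'\rangle|\le\sqrt{NE/s}.\tag{12}$$

Dilate the channels for $P'$ and $Q'$ by $(V_P\oplus V_G)/\sqrt2$ and $(V_Q\oplus V_G)/\sqrt2$. Placing the environment contraction $W\oplus\pi[T^\dagger]$ between them gives the operator $T'=(T+\widetilde{T^\dagger})/2$.

Let $F_i$ be the fidelity of the protocol's two states before use $i$, and let $E_i,E_i'$ be their energies. Choose purifications with $\langle\phi|\phi'\rangle=F_i$. By Fact 1 and (12),

$$F_{i+1}\ge\operatorname{Re}\langle\phi|T'|\phi'\rangle\ge F_i-|\langle\phi|1-\operatorname{Re}T|\phi'\rangle|-\sqrt{NE/s}.$$

Because $1-\operatorname{Re}T$ is positive, its off-diagonal element is at most the average of its two diagonal elements. By (11), that average is at most $\eta\big(1+(E_i+E_i')/(2E)\big)$. Sum over $i$. ∎

### D.3 Estimating properties

**Theorem 1 (formal).** *Let $\mathcal P$ be convex, let $\psi$ be integrable under each $P\in\mathcal P$, and let $\epsilon>0$. Suppose that an $(N,E)$-protocol learns $\Psi$ to accuracy $\epsilon$ on $\mathcal P$. Assume that either*

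*(a) $\mathcal P$ contains $G_s$ for arbitrarily large $s$, or*

*(b) the protocol has fresh probes.*

*Put $J=\lceil\log_2(72C_0N)\rceil$. Then $L=\lceil72C_0N\ln(3/\delta)\rceil$ shots of Algorithm 1 estimate $\Psi$ to accuracy $6\epsilon$ with probability at least $1-\delta$, for every $P\in\mathcal P$.*

*Proof.* Suppose $P,Q\in\mathcal P$ have $|\Psi(P)-\Psi(Q)|>4\epsilon$. In case (b), the protocol distinguishes them. In case (a), it distinguishes $P'$ from $Q'$, which lie in $\mathcal P$ and have values more than $2\epsilon$ apart. Lemma 1, or Lemma 2 with $s\to\infty$, gives $2N\eta\ge1/18$. By the choice of $J$,

$$d_{\rm lad}^2(P,Q)\ge\gamma:=1/(72C_0N).$$

If the gap exceeds $4\epsilon m$ for an integer $m\ge1$, apply this bound to $P$ and $P+(Q-P)/m$. Convexity of $d_H^2$ then gives $d_{\rm lad}^2(P,Q)\ge m\gamma$.

Partition $\mathcal P$ into the convex cells $\mathcal P_i=\{P:4\epsilon i\le\Psi(P)<4\epsilon(i+1)\}$, omitting empty ones. For $|i-j|\ge2$, Fact 2 gives a test between $\mathcal P_i$ and $\mathcal P_j$ with errors at most $e^{-L\gamma(|i-j|-1)}$.

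Choose a cell that wins all its tests, and output the midpoint of its interval. The true cell wins all its tests except with probability $2\sum_{m\ge1}e^{-L\gamma m}\le\delta$. When it does, any other such winner is adjacent to it. The error is then at most $6\epsilon$. ∎

**Remark (One of the two hypotheses is needed).** Take $n=1$ and the class $(1-\lambda)\delta_0+\lambda\delta_{C/N}$. Passing one vacuum probe through all $N$ uses estimates $\lambda$ to small constant accuracy with $E=O(1)$. A Bell shot separates the endpoints by only $d_H^2\le C^2/(8N^2t)$. Bell QSL therefore needs total energy $\Omega(N^2)$ on this class.

## Appendix E: Sharpness of the Overhead

**Theorem 2 (formal).** *For every $n\ge1$ and $E\ge n$, there are arbitrarily large $N$ and signals $P,Q$ with the following properties. A fresh-probe $(N,E)$-protocol distinguishes them with probability at least $2/3$. Any adaptive sequence of Bell shots that does so has expected total energy at least $c\,nNE\log^2N$ under one of the two signals.*

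*Proof.* Fix $J\ge1$, and set $\theta=64^{-J}$, $w_j=2^{-j}/\sqrt E$ and $\pi_j=4^j\theta$. Using real displacements of the first mode, let

$$P=\delta_0,\qquad Q=\Big(1-\sum_{j=1}^J\pi_j\Big)\delta_0+\sum_{j=1}^J\pi_j\delta_{w_j}.$$

For the upper bound, prepare squeezed vacuum with $\operatorname{Var}\hat p_1=E$ in the first mode and vacuum elsewhere. Its energy is at most $E$. After the channel, undo the squeezing and detect photons. There is never a click under $P$. Under $Q$ the click probability is

$$\sum_j\pi_j\big(1-e^{-2\cdot4^{-j}}\big)\ge J\theta.$$

Thus $N=\lceil2/(J\theta)\rceil$ uses suffice, and $\log N=\Theta(J)$.

For the lower bound, consider a Bell shot of variance $t$. Obtain $Q^<$ from $Q$ by moving the atoms with $w_j^2>Jt$ to the origin. Since $\pi_j=\theta/(Ew_j^2)$, a geometric sum gives

$$d_H^2(Q_t,Q_t^<)\le\mathrm{TV}(Q,Q^<)\le\frac{4\theta}{3JEt}.$$

Each remaining atom satisfies

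$$\chi^2\big((\delta_{w_j})_t\,\|\,P_t\big)=e^{w_j^2/t}-1\le\frac{w_j^2}{t}e^{w_j^2/t}\le\frac{e^J}{Et}.$$

The triangle inequality for $\sqrt{\chi^2}$ therefore gives

$$d_H^2(Q_t^<,P_t)\le\Big(\sum_j\pi_j\Big)^2\frac{e^J}{Et}\le\frac{2(e/4)^J\theta}{Et}\le\frac{C\theta}{JEt}.$$

Hence $d_H^2(P_t,Q_t)\le C\theta/(JEt)$ for every $t$.

The shot has energy at least $n/(8t)$, so it contributes at most $C\theta/(nJE)$ per unit energy. Suppose the expected total energy is at most $E_{\rm tot}$ under both signals. The transcript argument of Lemma 1 gives

$$\frac1{18}\le\frac{C\theta E_{\rm tot}}{nJE}.$$

Since $N\le3/(J\theta)$, we conclude that $E_{\rm tot}\ge c\,nNEJ^2$. ∎

This example falls under case (b) of Theorem 1. Take the class $(1-\lambda)P+\lambda Q$ and the property $\Psi=\lambda$, whose kernel is a multiple of $\mathbf 1[\alpha\ne0]$. Counting clicks in $O(N)$ uses gives accuracy $\epsilon=1/13$, and accuracy $6\epsilon$ distinguishes $P$ from $Q$.

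## Appendix F: The Quantum Limit for Lipschitz Properties

**Theorem 3 (formal).** *Let $n=1$, $E\ge1$ and $N\ge2$. Let $\mathcal P$ be the laws on the unit disc, and put $\epsilon_*=(1+\log N/\sqrt E)/\sqrt N$.*

1. *One $(N,E)$-protocol consisting of Bell shots estimates every 1-Lipschitz property with root-mean-square error at most $C\epsilon_*$.*
2. *There is a 1-Lipschitz kernel $\psi_*$, independent of $N$ and $E$, whose property no $(N,E)$-protocol learns to accuracy $c\epsilon_*$.*

*Proof of 1.* Let $J=\lceil\log_2N\rceil$, $\lambda=\max(1,E/J)$ and $\mu=\min(1,E/J)$, so that $\lambda\mu=E/J$. Give rung $k$ the noise variance $s_k=2^{-k-1}/\lambda$. Use rung $k\in\{1,\dots,J\}$ with probability $q_k=\mu2^{-k-1}$, and rung $0$ with the remaining probability $q_0\ge1/2$. The mean energy is at most $\lambda/2+E/4\le E$.

Extend $\psi$ to a 1-Lipschitz function on the plane, and subtract a constant so that $\psi(0)=0$. Set $g_0=\psi$ and $g_k=\psi-\psi*G_{s_k}$ for $k\ge1$. Then $|g_k|\le\sqrt{2s_k}$ for $k\ge1$.

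Average $g_k(\zeta)/q_k$ over the shots. Since $s_{k-1}=2s_k$, the expectation telescopes to $\int\psi*G_{s_J}\,dP$. The squared bias is at most $2s_J\le1/N$. The second moment per shot is at most

$$\frac{1+2s_0}{q_0}+\sum_{k=1}^J\frac{2s_k}{q_k}\le4+\frac{2J^2}E.$$

This proves the first part.

*Proof of 2.* **The hard family.** Let $w_j=10^{-j}$. For digits $d_j\in\{0,\dots,4\}$, define

$$x(d)=\sum_{j\ge1}d_jw_j,\qquad\psi_*(x(d))=\frac12\sum_{j\ge1}w_j\mathbf 1[d_j\text{ even}].$$

If two strings first differ at position $j$, their points differ by at least $5w_j/9$ and their values by at most $5w_j/9$. Thus $\psi_*$ is 1-Lipschitz, and we extend it to the plane with the same constant.

Let $R$ be uniform on the first $J$ digits, with later digits zero. With $(c_0,\dots,c_4)=(1,-4,6,-4,1)$, define

$$P_\theta(d)=R(d)\Big(1+\theta\sum_{j=1}^J\frac{c_{d_j}}{w_j}\Big),\qquad0\le\theta\le\frac{10^{-J}}{14}.$$

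These are probability laws with $P_\theta\ge R/2$. Independence of the digits under $R$ gives

$$\Psi_*(P_\theta)-\Psi_*(P_0)=4J\theta/5.\tag{13}$$

We show that every protocol's sensitivity to $\theta$ is bounded independently of $J$.

**A choice of Kraus operators.** Put $u=(z-1)(y+1)/2$ and $v=(z+1)(y-1)/2$, so that $u+v=zy-1$. Define a real $5\times5$ matrix $A$ by

$$\sum_{a,b=0}^4A_{ab}z^ay^b=(u+v)(u^3+3u^2v).$$

It has three properties.

- (i) $A+A^{\mathsf T}=\operatorname{diag}(c_0,\dots,c_4)$. Exchanging $z$ and $y$ exchanges $u$ and $v$, and the two polynomials sum to $(zy-1)^4$.
- (ii) $\sum_{a,b}A_{ab}z^{a-b}=0$, because of the factor $u+v$.
- (iii) Each $A_b(z)=\sum_aA_{ab}z^a$ is divisible by $(z-1)^2$, because of the factor $u^2$.

On digit strings of length $J$, set

$$\mathbf A_{d'd}=5^{-J}\sum_{j=1}^Jw_j^{-1}A_{d_j'd_j}\mathbf 1[d_i'=d_i\text{ for all }i\ne j].$$

By (i), $\mathbf A+\mathbf A^{\mathsf T}=\operatorname{diag}(\partial_\theta P_\theta)$.

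The channel has Kraus operators $L_d=\sqrt{P_\theta(d)}\,U_d$, where $U_d=e^{ix(d)K}$ and $K=-\sqrt2\hat p$. Near any fixed $\theta$, rotate the environment with the real antisymmetric generator

$$\frac{\mathbf A_{d'd}-\mathbf A_{dd'}}{2\sqrt{P_\theta(d)P_\theta(d')}}.$$

This leaves the channel unchanged. The derivatives at $\theta$ become

$$\dot L_d=\frac{1}{\sqrt{P_\theta(d)}}\sum_{d'}\mathbf A_{d'd}U_{d'}=\frac{R(d)}{\sqrt{P_\theta(d)}}\,U_d\sum_j\frac{z_j^{-d_j}A_{d_j}(z_j)}{w_j},\qquad z_j=e^{iw_jK}.$$

By (ii), $\sum_dL_d^\dagger\dot L_d=0$. By (iii), the last sum over $j$ has modulus at most

$$C\sum_jw_j^{-1}\min(4,w_j^2K^2)\le C|K|.$$

Since $P_\theta\ge R/2$ and $K^2\le4\hat H$, we obtain $\sum_d\dot L_d^\dagger\dot L_d\le C\hat H$.

**The bound.** Purify the protocol. The derivative of its final vector is a sum of $N$ terms, one for each use. Any two are orthogonal, because their inner product contains $\sum_dL_d^\dagger\dot L_d=0$ at the later use. The squared norm of the derivative is therefore at most $CNE$. Integrating, the final states for $P_0$ and $P_\theta$ have trace distance at most $C\theta\sqrt{NE}$.

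Take $\theta=c_*/\sqrt{NE}$, with $c_*\le1/140$ small enough that this distance is below $1/3$. Let $J$ be the largest integer with $14\cdot10^J\theta\le1$. Then $J\ge\frac12\log_{10}N$. The protocol cannot distinguish $P_0$ from $P_\theta$ with probability $2/3$, so (13) forces an error $\Omega(\log N/\sqrt{NE})$.

Finally, $\psi_*(0)-\psi_*(1/10)=1/20$. Mixtures of these two points with weights $1/2\pm c/\sqrt N$ cannot be distinguished even from the $N$ exact draws, and those draws suffice to simulate any protocol. This forces an error $\Omega(1/\sqrt N)$. The larger of the two bounds is $\Omega(\epsilon_*)$. ∎
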